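**Research Note**

Claude

*Autonomous unpublished manuscript*

# Belief updating from integrity constraints with functors and stratified negation

**Abstract.** It is shown how far the identification theorem of De Raedt and Bruynooghe, proved for functor-free definite knowledge bases, extends to range-restricted knowledge bases with functors and stratified negation. The learner receives a complete presentation of the constraints on all predicates of the target. A class is identifiable in the limit, within its own language, iff its members have equivalents whose recursion depth obeys a bound computable from the presentation and the oracle. In particular, the structurally recursive knowledge bases, which define all arithmetical relations, are identifiable without an oracle, whereas examples and oracle questions do not suffice for them. The class of all definite knowledge bases is not identifiable. We also answer the open question of belief updating for pure Prolog. Under the perfect model semantics, jointly satisfiable constraints can always be met by a computable update that uses negation and auxiliary symbols. If either is forbidden, no sound and complete procedure exists.

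*Keywords.* Belief updating, integrity constraints, inductive inference, stratified negation, predicate invention.

## 1. Introduction

De Raedt and Bruynooghe [10] introduced belief updating as a common generalization of concept-learning and knowledge base updating. They adapted Shapiro's Model Inference System [22] to accept integrity constraints. For functor-free definite knowledge bases, they proved that the resulting algorithm identifies its target in the limit (their Theorem 5.5) and that its update procedure is sound and complete (their Theorem 5.6). They left open whether belief updating can be solved for full pure Prolog, and suggested Shapiro's depth bounds as one way to admit functors.

A computable bound on whole proofs confines a learner to decidable models. We show that constraints remove this limitation, and we determine what limitation remains. All knowledge bases below are range-restricted and stratified, and may contain functors.

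1. Only the recursion within a group of mutually recursive predicates has to be bounded. The bound may be computed from the presentation and the oracle, and this condition is necessary as well as sufficient (Theorem 5.2).
2. With a linear bound and no oracle, we identify a class that contains the class of [10] and defines every arithmetical relation (Corollary 5.3). No learner identifies it from examples and the questions of [10] (Theorem 5.6).
3. No learner identifies all definite knowledge bases, even though the target's own rules are among the presented constraints (Theorem 5.10). Those that contain addition and multiplication are identifiable (Corollary 5.3).
4. For satisfiable constraints, there is a sound and complete update procedure if negation and auxiliary symbols are both allowed, and in general there is none otherwise (Theorems 5.4 and 5.7).

Section 2 fixes the logical framework and Section 3 the problems. Section 4 gives the algorithms, and Section 5 proves their properties and the impossibility results. Sections 6, 7 and 8 contain a discussion, related work and conclusions.

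## 2. A logical framework for knowledge bases

The *language* has finitely many predicates and a decidable set of functors, including at least one constant. Its ground atoms are effectively listed as $a_0,a_1,\ldots$. An *interpretation* is a set of these atoms. We identify the number $n$ with the numeral $s^n(0)$.

A *rule* has the form $A\leftarrow B_1,\ldots,B_n,\neg C_1,\ldots,\neg C_m$, where every variable occurs in some $B_i$. In a set of rules, a head predicate *depends* on the predicates of its body, and dependence is transitive. A body literal is *recursive* if its predicate depends on the head predicate.

**Definition 2.1.** A *knowledge base* is a finite set of rules in which no negative literal is recursive. It is *definite* if it has no negative literals. An *extended* knowledge base may also use auxiliary predicates and functors from outside the language.

The *model* $M(P)$ of a knowledge base $P$ is its perfect model [2]. To obtain it, group mutually dependent predicates into *components* and process these in order of dependence. For each component, take the least set of atoms closed under its rules, evaluating non-recursive literals in the earlier components. For an extended knowledge base, only the atoms of the language are retained at the end.

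$P$ has *$k$ strata* if its predicates can be given levels $1,\ldots,k$ so that no body predicate lies above the head and every negated one lies strictly below it.

**Definition 2.2.** An *integrity constraint* is a clause $B_1,\ldots,B_n\rightarrow A_1,\ldots,A_m$ of the language in which every variable occurs in some $B_i$. $Th(M)$ is the set of constraints true in $M$. A knowledge base *satisfies* the constraints true in its model.

A rule is read as a constraint by moving its negated atoms to the head.

We use standard recursion theory [21] and the classification of Apt and Blair [1] in the following uniform form.

**Fact 2.3.** *From an extended knowledge base with $k$ strata one can compute a $\Sigma^0_k$ index of its model. Conversely, given a $\Sigma^0_k$ index of an interpretation $S$ and a finite set containing the functors of $S$, one can compute an extended knowledge base with $k$ strata and model $S$.*

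Range-restriction causes no difficulty in the converse. Definite rules, guarded by a domain predicate, uniformly define every recursively enumerable relation on the terms over finitely many functors. Each further quantifier costs one rule $q(\bar X)\leftarrow nat(\bar X),nat(Y),\neg q'(\bar X,Y)$.

## 3. Problem-specification

As in [10], there is an *intended interpretation* $M$ in which all supplied constraints are true, and an oracle answers questions about it.

**Definition 3.1.** A *membership question* asks whether a ground atom is in $M$. An *existential question* consists of an atom $A$ and a finite set $E$ of ground atoms. The oracle returns the first instance of $A$ in $M\setminus E$, or reports that there is none.

Repeated existential questions produce the full list of answers required in [10] whenever that list is finite.

The *belief update problem* is as follows.

- *Given:* a knowledge base $KB$, a finite set $IT$ of constraints that it satisfies, a new constraint $IC$, and the oracle.
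- *Find:* a knowledge base that satisfies $IT\cup\{IC\}$.

A procedure is *sound* if everything it returns is a solution. It is *complete* if it returns a solution whenever one exists. We shall say in each case whether extended solutions are allowed.

**Definition 3.2.** A *complete presentation* of $M$ is an infinite sequence of members of $Th(M)$ that logically implies every member of $Th(M)$.

A listing of all non-redundant true constraints, as used in [10], is a special case.

**Definition 3.3.** A *learner* is an algorithm that reads a presentation, may question the oracle, and announces hypotheses. It *identifies* $M$ if, on every complete presentation of $M$, its latest hypothesis eventually stops changing and has model $M$. It identifies $M$ *semantically* if, on every such presentation, its latest hypothesis has model $M$ from some time on. To identify a knowledge base is to identify its model.

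Presentations and answers depend only on the model. Equality of models is therefore the strongest equivalence with the target that can be required.

## 4. The method

### 4.1. Testing hypotheses against constraints

The method rests on two observations. First, a complete presentation also reveals which constraints are false.

**Lemma 4.1.** *There is a procedure* holds *that decides membership in $Th(M)$ by reading any complete presentation of $M$.*

**Proof.** Given $IC$, run two searches. One looks for a proof of $IC$ from the presentation. The other looks for a ground instance of $IC$, together with proofs of $\rightarrow B$ for each of its body atoms and of $A\rightarrow$ for each of its head atoms. The first succeeds iff $IC$ is true, and the second iff it is false. □

Secondly, the absence of a proof with bounded recursion can be expressed by constraints, however much work is hidden in the non-recursive calls.

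**Definition 4.2.** A *local proof* of a ground atom $a$ from $P$ in $M$ is a finite tree of ground instances of rules of $P$ such that:

- the root has head $a$;
- each node has one child for each recursive body atom, and that atom is the head of the child;
- all non-recursive body literals are true in $M$.

Its *height* is the largest number of nodes on a branch.

**Lemma 4.3.** *From $P$, $a$ and $n$ one can compute a finite set $U(P,a,n)$ of constraints with the following property. For every $M$, the atom $a$ has a local proof from $P$ in $M$ of height at most $n$ iff some member of $U(P,a,n)$ is false in $M$.*

**Proof.** There are finitely many trees of rules of height at most $n$ with one child for each recursive body atom. In each tree, rename the rules apart. Then simultaneously unify the root's head with $a$ and every recursive atom with the head of its child.

If a most general unifier exists, apply it and form a constraint. Its body consists of the non-recursive positive atoms of the tree, and its head consists of the negated atoms. Every variable of a node occurs in a positive body atom of that node, which is either non-recursive or the head of a child. By induction from the leaves, the constraint is therefore range-restricted. Its false ground instances correspond exactly to the local proofs of this shape. □

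**Definition 4.4.** A *bound* is a procedure $h$ from ground atoms to numbers that may call holds and the oracle. Let $h_M$ be the partial function it computes when the intended interpretation is $M$. A knowledge base $P$ with model $M$ is *$h$-shallow* if $h_M$ is total and, for some constant $\kappa$, every $a\in M$ has a local proof from $P$ in $M$ of height at most $h_M(a)+\kappa$.

Every atom of $M(P)$ has some local proof, so finitely many exceptions can be absorbed into $\kappa$.

Algorithm 1 takes as its bias a bound $h$ and a recursively enumerable class $\mathcal H$ of knowledge bases. To reject a pair is to pass to the next one.

```
procedure identify(H, h)
    for each pair (P, κ) in H × N, in a fixed effective order, do
        if not holds(R) for some rule R of P then reject the pair
        announce P
        for a = a_0, a_1, ... do
            if holds(→ a) and holds(IC) for all IC in U(P, a, h(a)+κ)
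            then reject the pair
        endfor
        stop
    endfor
endproc
```

Algorithm 1. The identification algorithm.

### 4.2. Updating

Algorithm 1 may announce hypotheses that violate constraints it has already read. An update procedure must not do so, although satisfaction is undecidable. We therefore leave the undecidable tests to the new knowledge base.

**Definition 4.5.** Let $M_0$ be an interpretation and $IT$ a satisfiable finite set of constraints. The interpretation $Near(M_0,IT)$ assigns values to $a_0,a_1,\ldots$ in turn. Each atom keeps its value in $M_0$ if this is consistent with $IT$ and the earlier choices, and takes the opposite value otherwise.

In Algorithm 2, $Q_0,Q_1,\ldots$ is an effective list of extended knowledge bases. To *compile* an interpretation is to produce an extended knowledge base for it by Fact 2.3. The number $j$ is determined inside the compiled definition, and learn does not compute it.

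```
procedure kbu(KB, IT, IC)
    return compile(Near(M(KB), IT ∪ {IC}))
endproc

procedure learn
    IT := ∅
    for n = 0, 1, 2, ... do
        read the next constraint and add it to IT
        ask the membership question a_n (if any); add the answer to IT
        announce compile(Near(M(Q_j), IT)), where j ≤ n is least such that
            M(Q_j) agrees with all answers so far (j = 0 if there is none)
    endfor
endproc
```

Algorithm 2. The updating algorithm.

### 4.3. An example

Let the target be:

```
nat(0) ←                    nat(s(X)) ← nat(X)
plus(0,Y,Y) ← nat(Y)        plus(s(X),Y,s(Z)) ← plus(X,Y,Z)
times(0,Y,0) ← nat(Y)       times(s(X),Y,Z) ← times(X,Y,U), plus(U,Y,Z)

composite(Z) ← times(s(s(X)),s(s(Y)),Z)
prime(s(s(X))) ← nat(X), ¬composite(s(s(X)))
gap(D) ← prime(X), plus(X,D,Y), prime(Y)
gap(7) ←
```

Suppose that Algorithm 1 reaches the candidate that lacks the last fact. All rules of this candidate are true, and a search for two primes that explain `gap(7)` would never end. The algorithm instead forms the constraint

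```
prime(X), plus(X,7,Y), prime(Y) →
```

The presentation eventually confirms it, and the candidate is rejected.

## 5. Theoretical properties of the algorithms

### 5.1. Identification

**Lemma 5.1.** *$M=M(P)$ iff (i) every rule of $P$ is true in $M$, and (ii) every atom of $M$ has a local proof from $P$ in $M$.*

**Proof.** Suppose that $M$ and $M(P)$ agree on all components before a given one. Then an atom of that component is in $M(P)$ iff it has a local proof in $M$. This gives the necessity of (ii), and that of (i) is clear.

For sufficiency, use induction on the components. In the given component, (ii) yields $M\subseteq M(P)$. By (i) and induction on height, every atom with a local proof is in $M$, which yields the other inclusion. □

**Theorem 5.2 (Identification).** *Let $\mathcal H$ be a recursively enumerable class of knowledge bases without auxiliary symbols, and let $\mathcal C$ be a class of interpretations. The following are equivalent.*

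*(a) Some learner with hypotheses in $\mathcal H$ identifies every member of $\mathcal C$.*

*(b) There is a bound $h$ such that every member of $\mathcal C$ is the model of an $h$-shallow member of $\mathcal H$.*

*Under (b),* identify$(\mathcal H,h)$ *is such a learner, and it asks no questions except those asked by $h$.*

**Proof.** Assume (b) and let $M\in\mathcal C$. Each test of Algorithm 1 terminates, since $h_M$ is total. By Lemma 4.3, an $h$-shallow knowledge base for $M$, paired with its constant, would never be rejected. The algorithm therefore reaches a pair $(P,\kappa)$ that it never rejects. This $P$ satisfies (i) and (ii) of Lemma 5.1, so $M(P)=M$.

Assume (a), and define $h(a_i)$ as follows. If $a_i\notin M$, return 0. Otherwise use holds to list $Th(M)$ in a fixed order, and simulate the learner on this list. Return the first $t\ge i$ such that $a_i$ has a local proof in $M$, of height at most $t$, from the learner's hypothesis after $t$ steps. Lemma 4.3 makes this test effective.

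For $M\in\mathcal C$, the hypothesis is a fixed correct $P\in\mathcal H$ from some step $t_0$ on. Hence the search always ends. For $i\ge t_0$, the local proof it finds is from $P$. Thus $P$ is $h$-shallow. □

Call a knowledge base *structurally recursive* if, in each rule, the first argument of every recursive body atom is a proper subterm of the first argument of the head. Non-recursive calls and the other arguments are unrestricted. The knowledge base of Section 4.3 is an example.

**Corollary 5.3.** *Algorithm 1 identifies each of the following classes without an oracle.*

*(a) The knowledge bases that are structurally recursive or have a finite model. Every arithmetical relation is the extension of a predicate in some structurally recursive knowledge base, over a suitable language.*

*(b) For a given computable function $h$, the definite knowledge bases in which each true atom $a$ has a proof tree of height at most $h(a)$.*

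*(c) The knowledge bases in which $plus$ and $times$ denote addition and multiplication of numerals, and which are definite or have a decidable model.*

**Proof.** Let $\mathcal H$ consist of all knowledge bases.

(a) Let $h(a)$ be the number of symbols in $a$. Structural recursion obeys this bound, and a finite model is absorbed into $\kappa$. An arithmetical relation is first-order definable from addition and multiplication. Start from the first six rules of Section 4.3 and introduce one non-recursive predicate for each subformula, guarding its variables by $nat$.

(b) Removing the subtrees for the non-recursive atoms of a proof tree leaves a local proof.

(c) A polynomial equation can be written as a conjunction of $plus$ and $times$ atoms. It has no solution in natural numbers iff the denial of that conjunction is true. Every recursively enumerable set is Diophantine [19], so holds decides the halting problem. We can therefore define a bound by
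$$h(a_i)=\max(\{0\}\cup\{\varphi_j(i): j\le i,\ \varphi_j(i)\text{ is defined}\}),$$
where $\varphi_j$ is the $j$th partial computable function.

For each knowledge base in the class, some $\varphi_j$ gives the height of a local proof of every true $a_i$. In the definite case it searches for a proof tree, and in the decidable case for a local proof. So $h$ bounds the required height for all $i\ge j$. □

Functor-free knowledge bases have finite models. Taking for $\mathcal H$ the knowledge bases admitted in [10] thus recovers their Theorem 5.5, now without the oracle.

### 5.2. Soundness and completeness

**Theorem 5.4.** *Allow extended knowledge bases as solutions and hypotheses.*

*(a) If $IT\cup\{IC\}$ is satisfiable,* kbu *returns a solution without questioning the oracle. If $KB$ has $k$ strata, the solution has $k+1$. The set of atoms whose value changes is minimal under inclusion.*

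*(b) Every hypothesis of* learn *satisfies all constraints read so far, and* learn *semantically identifies every $Q_j$. If all $Q_j$ have $k$ strata, all hypotheses have $k+1$.*

**Proof.** Let $N=Near(M_0,IT)$ for a satisfiable $IT$. Every finite sequence of choices made for $N$ is consistent with $IT$. A ground instance of a constraint has finitely many atoms, so $N$ satisfies $IT$. If $M_0$ satisfies $IT$, then $N=M_0$.

Suppose that a model $N'$ of $IT$ changes a proper subset of the atoms changed by $N$. At the first atom where $N'$ and $N$ differ, $N'$ agrees with $M_0$. It was therefore consistent to keep that value, contrary to the definition of $N$.

Let $\Phi$ be a finite set containing the functors of $M_0$ and $IT$. Deleting from a model of $IT$ all atoms with a functor outside $\Phi$ leaves a model, by range-restriction. By induction on the choices, $N$ makes all such atoms false.

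Now let $M_0$ be the model of a knowledge base with $k$ strata. Both $M_0$ and first-order consistency are decidable from the $k$th Turing jump $\emptyset^{(k)}$. Hence so is $N$, uniformly, and we can compute a $\Sigma^0_{k+1}$ index for it. Fact 2.3 compiles $N$, which proves (a).

For (b), let $k$ bound the strata of $Q_0,\ldots,Q_n$, and put all their functors from the language into $\Phi$. The choice of $j$ is also computable from $\emptyset^{(k)}$, so compilation is again possible. If the intended interpretation $M$ is the model of a listed knowledge base, then $j$ is eventually the least index of one. From then on the hypothesis has model $Near(M,IT)=M$. □

Constraints that are true in the intended interpretation are satisfiable, so kbu is sound and complete.

### 5.3. A diagonal argument

The impossibility results share some preparation.

Let $\psi_0,\psi_1,\ldots$ be a standard numbering of the partial computable functions with values in $\{0,1\}$. A total function $\beta:\mathbb N\to\{0,1\}$ is *admissible for $e$* if it extends $\psi_e$ and $\psi_e$ is undefined at no more than one argument. Admissible functions are computable.

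Let $v_0,v_1,\ldots$ effectively list all binary words. For a partial function $\psi$, let $\psi^*$ be the partial function with the sequence of values
$$v_0\ \psi(0)\ v_1\ \psi(1)\ v_2\ \psi(2)\cdots,$$
and let $x^*$ be the position of $\psi(x)$ in it. Every binary word occurs in $\psi^*$ beyond any given position, at a computable place that does not depend on $\psi$.

We use deterministic machines with three counters [20]. A *configuration* is a term $c(q,x_1,x_2,x_3)$ with numerals as arguments, where $q$ is the state. Its successor $C^+$ is obtained by an instruction that depends on $q$ and on which counters are zero, and that changes each counter by at most one. From $e$ we compute a machine and a number $z\ge3$ with these properties.

- States up to $z$ lead to states up to $z$. In larger states, $C^+=C$.
- State 2 is the halting state, and there too $C^+=C$. Let $\tau(C)\le\infty$ be the number of steps from $C$ to state 2.
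- State 3 counts its first counter down and then halts, so $\tau(c(3,x_1,x_2,x_3))=x_1+1$.
- For $b\in\{0,1\}$, $\tau(c(b,x,0,0))$ is finite iff $\psi_e^*(x)=b$.

The successor function is described by finitely many *transitions* $D\Rightarrow D^+$. These are pairs of terms with the same variables, and no variable is repeated in $D$. We shall use the following fact.

> (L) Let $L\ge z$. If corresponding arguments of $C$ and $C'$ are equal or both exceed $L$, then $\min(\tau(C),L)=\min(\tau(C'),L)$.

Indeed, either both states exceed $z$, or the two runs execute the same first $L$ instructions.

All computations that consult $\beta$ are slowed down so that their first $y$ steps consult only arguments below $y$. The next lemma adapts a diagonalization of Case and Smith [6].

**Lemma 5.5.** *Let $I(e,\beta)$ be interpretations that are distinct for distinct $\beta$. Suppose that a learner's input and oracle answers for $I(e,\beta)$ can be computed uniformly from $e$ and $\beta$ whenever $\beta$ is admissible. Then, for some $e$ and some admissible $\beta$, the learner does not converge to a correct hypothesis for $I(e,\beta)$.*

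**Proof.** By the recursion theorem we may use $e$ in defining $\psi_e$. We proceed in stages. At the start of a stage, $\psi_e$ is defined exactly below some $x$. For $b=0,1$, let $\beta_b$ extend it by the value $b$ at $x$ and by zeros above $x$.

For $y=x+1,x+2,\ldots$, put $\psi_e(y)=0$ and run $y$ steps of the simulation of the learner for each $\beta_b$. If for some $b$ the hypothesis changes after step $x$, put $\psi_e(x)=b$ and end the stage. A first announcement counts as a change.

If every stage ends, then $\psi_e$ is total and the learner changes its hypothesis infinitely often on $I(e,\psi_e)$. If a stage does not end, then $\beta_0$ and $\beta_1$ are both admissible. The two runs agree for $x$ steps and never change their hypothesis afterwards, so one of them fails. □

### 5.4. Limits of examples and questions

Take the finite language with functors $0,s,o,f,c$ and predicates $nat,odd,u,p$. Write $nat[D]$ for the atoms $nat(X)$ with $X$ a variable of $D$. Let $R_e$ consist of the following rules, for all transitions $D\Rightarrow D^+$.

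```
nat(0) ←                     nat(s(X)) ← nat(X)
odd(f(o)) ←                  odd(f(f(F))) ← odd(F)
u(o,D) ← nat[D]              u(f(f(F)),D) ← u(F,D⁺)
u(f(o),D) ← nat[D]           (this rule only if D has state 2)
```

Thus $u(f^n(o),C)$ holds iff $n$ is even or $\tau(C)\le(n-1)/2$. Let $KB_e$ consist of $R_e$ and the two rules
$$p(b,X)\leftarrow u(F,c(b,X,0,0)),\ odd(F)\qquad(b=0,1).$$
Put $I(e,\beta)=M(R_e)\cup\{p(\beta^*(x),x):x\in\mathbb N\}$. For admissible $\beta$, this is the model of $KB_e$ with at most one fact added.

**Theorem 5.6.** *In this language, no learner that receives only classified ground atoms and oracle answers identifies all structurally recursive definite knowledge bases.*

**Proof.** $KB_e$ is structurally recursive, and membership in $I(e,\beta)$ is decidable from $e$ and $\beta$. By Lemma 5.5, it remains to decide whether an atom $A$ has a true instance outside a finite set $E$. If it has, the first one can be found by search.

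This is immediate for $nat$ and $odd$. For $p(t,t')$, unify $t$ with 0 and with 1 in turn. Then $t'$ is ground, or has no numeral as an instance, or has the form $s^j(X)$. In the last case there are infinitely many true instances, since both bits occur infinitely often in $\beta^*$.

For $u(t,t')$, first check syntactically that some instance has the form $u(f^n(o),C)$ with $C$ a configuration. If so, and $t$ is not ground, even values of $n$ give infinitely many true instances.

If $t=f^n(o)$, we may assume that $t'$ has principal functor $c$, so that its variables range over numerals. Choose $B$ above $n+z$ and above all numerals in $E$. By (L), lowering to $B$ all values that exceed $B$ turns a true instance outside $E$ into another such instance. A finite search therefore suffices. □

**Theorem 5.7.** *In this language there is no sound and complete update procedure whose outputs are*

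*(a) definite knowledge bases, even extended ones, or*

*(b) knowledge bases without auxiliary symbols, even with negation.*

*This holds even on instances where adding at most one fact to the given definite knowledge base yields the intended interpretation.*

**Proof.** We first construct constraints that force $nat$, $odd$ and $u$ to have their values in $M(R_e)$. Partition the ground atoms of these predicates into finitely many patterns $G$, by specifying their symbols down to a depth greater than that of every head in $R_e$. No head repeats a variable, so $G$ is either an instance of a given head or has no common instance with it.

Every body variable of $R_e$ occurs in the head. Hence the statement "$G$ implies the body of some matching rule" contains only variables of $G$, and its conjunctive normal form is a set of constraints. Together with $R_e$, these constraints express the completion [8] of $R_e$. They determine the three predicates, by induction on the first argument.

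Let $IT_e$ consist of these constraints, the rules of $KB_e$, and the denial $p(0,X),p(1,X)\rightarrow$. Then $KB_e$ satisfies $IT_e$. Let $IC$ be
$$nat(X)\rightarrow p(0,X),\,p(1,X).$$
For admissible $\beta$, all these constraints are true in $I(e,\beta)$.

From $e$ and a solution of either kind, we can effectively enumerate the true $p$-atoms of the solution. This is clear for (a). In case (b), the other predicates have their decidable values in $M(R_e)$, and $p$ is not negated in its own rules. The true $p$-atoms are obtained by applying these rules repeatedly, with the other literals evaluated in $M(R_e)$.

Suppose now that the procedure exists, and define $\psi_e$ by the recursion theorem. Simulate the procedure on $(KB_e,IT_e,IC)$, answering its questions as in Theorem 5.6 with $\beta$ identically zero. At each step, set the next value of $\psi_e$ to 0. The procedure must halt, for otherwise the zero function would be admissible and completeness would fail.

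Say that the simulation ends after $x$ steps with output $KB'$. Leave $\psi_e(x)$ open, set all later values to 0, and run the enumeration for $KB'$. When it first produces an atom $p(b,x^*)$ with $b\in\{0,1\}$, put $\psi_e(x)=1-b$.

Whether or not this happens, some admissible $\beta$ is zero below $x$. The simulated run is a legitimate run for $I(e,\beta)$, so $KB'$ is a solution. By $IC$, some $p(b,x^*)$ is produced. But then $\psi_e(x)=1-b$, and the rules in $IT_e$ force $p(1-b,x^*)$ as well. This violates the denial. □

Part (a) uses only that the true facts of an output can be enumerated. It therefore also covers Prolog programs with negation as failure, when a fact counts as true iff its query succeeds.

### 5.5. Limits of constraints

In $KB_e$, a single constraint reveals whether a computation halts. To defeat a learner that sees all constraints, we must hide this information while every predicate remains visible. We do so by surrounding the real computations with decoys.

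Take the following functors over four sorts: numerals $\mathsf N$, *fuel* $\mathsf F$, *packs* $\mathsf P$ and *tags* $\mathsf T$.

| Sort | Base functors | Unary functor |
|---|---|---|
| $\mathsf N$ | $0$ | $s$ |
| $\mathsf F$ | $o$ | $f$ |
| $\mathsf P$ | $c(\mathsf N,\mathsf N,\mathsf N,\mathsf N)$ | $w$ |
| $\mathsf T$ | $real_0(\mathsf N,\mathsf F)$, $real_1(\mathsf N,\mathsf F)$, $plain(\mathsf P,\mathsf N)$, $lit(\mathsf P,\mathsf N)$ | $g$ |

Each unary functor maps its sort to itself. The language is unsorted, and we call a ground term *sorted* if it respects the table. A tag that does not begin with $g$ is a *root*. Put $|f^n(o)|=n$.

On pairs of a pack and a fuel term, with $C$ a configuration, define
$$next(w(W),F)=(W,f(F)),\qquad next(C,f(F))=(C^+,F),\qquad next(C,o)=(C,o).$$
So wrappers are first turned into fuel, and fuel is then spent on machine steps. Each tag $T$ is assigned a pair $\sigma(T)$:
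$$\sigma(real_b(x,F))=(c(b,x,0,0),F),\qquad \sigma(plain(W,x))=\sigma(lit(W,x))=(W,o),$$
$$\sigma(g(T))=next(\sigma(T)).$$

Put $\delta(w^n(C))=\max(\tau(C)-n,0)$. A pair $(W,F)$ *succeeds* if $\delta(W)\le|F|$. A pair succeeds iff its image under $next$ does, and iff some iterate has a halting configuration as its pack.

The interpretation $J(e,\beta)$ has five predicates. The predicates $nat$, $fuel$ and $pack$ hold of their sorts. The atom $r(W,F,T)$ is true iff $T$ is a tag and $\sigma(T)=(W,F)$. The atom $d(T)$ is true iff $T=g^n(R)$ for a root $R$ of one of these forms:

- $lit(W,x)$;
- $plain(W,x)$ with $\delta(W)=0$;
- $real_b(x,F)$ with $\beta^*(x)=b$.

If $\beta$ extends $\psi_e$, then
$$\sigma(T)\text{ succeeds}\ \Longrightarrow\ d(T)\text{ is true}.\tag{$*$}$$

Consider the following definite rules, for $b=0,1$ and all transitions $D\Rightarrow D^+$.

```
nat(0) ←          nat(s(X)) ← nat(X)
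fuel(o) ←         fuel(f(F)) ← fuel(F)
pack(D) ← nat[D]  pack(w(W)) ← pack(W)

r(c(b,X,0,0),F,real_b(X,F)) ← nat(X), fuel(F)
r(W,o,plain(W,X)) ← pack(W), nat(X)
r(W,o,lit(W,X)) ← pack(W), nat(X)
r(W,f(F),g(T)) ← r(w(W),F,T)
r(D⁺,F,g(T)) ← r(D,f(F),T)
r(D,o,g(T)) ← r(D,o,T)

d(lit(W,X)) ← pack(W), nat(X)
d(T) ← r(c(2,X,Y,Z),F,T)
d(g(T)) ← d(T)
d(T) ← d(g(T))
d(real_b(X,G)) ← d(real_b(X,F)), fuel(G)
```

The first two groups define the sorts and $r$. The third makes $d$ constant on the tags with a common root. It makes $d$ true at all $lit$ roots, at the $plain$ roots that succeed, and at $real_b(x,F)$ exactly when $\psi_e^*(x)=b$. For admissible $\beta$, therefore, $J(e,\beta)$ is the model of these rules together with at most one fact $d(real_b(x^*,o))$.

The next lemma says that every finite part of this model has a small copy.

**Lemma 5.8.** *Let $\beta$ be admissible for $e$, and let $V$ be a set of at most $n$ sorted terms. There is an injective sort-preserving map $\pi$ from $V$ to sorted terms, whose sizes are bounded by a computable function of $e$ and $n$, such that:*

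*(1) $\pi(\phi(t_1,\ldots,t_k))=\phi(\pi t_1,\ldots,\pi t_k)$ for every functor $\phi$ of arity $k\ge0$, whenever that term and its arguments are in $V$;*

*(2) an atom with arguments in $V$ is true in $J(e,\beta)$ iff its image under $\pi$ is.*

**Proof.** Enlarge $V$ by $0$, $o$, the components of $\sigma(T)$ for its tags $T$, and the arguments of its roots. Then add the arguments of all configurations now present. The new cardinality $m$ is computably bounded in $n$. Put $L=2m+z$.

Partition $V$ into *blocks*, that is, maximal sequences $t,\phi(t),\ldots,\phi^j(t)$ in $V$, where $\phi$ is the unary functor of the sort. Call $t$ the *foot* of its block. We always put $\pi(\phi^i(t))=\phi^i(\pi t)$ within a block, which gives (1) for the unary functors.

*Fuel.* Let $|\pi F|$ be the number of fuel terms in $V$ that are smaller than $F$. This map is injective, respects blocks and fixes $o$. Moreover $|\pi F|\le|F|$ and $|\pi F|<m$.

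*Numerals.* Fix every block whose foot is at most $L$. These blocks lie below $L+m$. Concatenate the values of $\beta^*$ on the other blocks into one word, of length at most $m$. This word occurs in $\beta^*$ at a computably bounded position above $L+m$. Translate the blocks onto the corresponding parts of that occurrence.

Then $\pi$ is injective on numerals, and $\beta^*(\pi x)=\beta^*(x)$. Either $\pi x=x$, or both numbers exceed $L$. Let $K$ be one more than the largest image.

*Packs.* If a foot is a configuration, apply $\pi$ to its arguments. If $W$ is the $j$th of the other feet, put
$$\pi W=w\bigl(c(3,\ \min(\delta(W),L),\ K+j,\ 0)\bigr).$$
Different blocks receive different innermost configurations, so $\pi$ is injective on packs.

For every foot, $\pi$ preserves $\min(\delta,L)$. This follows from (L) in the first case and from the behaviour of state 3 in the second. Now $\delta(w^i(W))\le l$ iff $\delta(W)\le l+i$, and $l+i<L$ whenever $l,i<m$. Hence, for all packs $W\in V$ and all $l<m$,
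$$\delta(W)\le l\iff\delta(\pi W)\le l.\tag{3}$$

We next claim that, if both $(W,F)$ and $next(W,F)$ have their components in $V$, then
$$next(\pi W,\pi F)=\pi(next(W,F)).\tag{4}$$
This follows from (1) if $W$ begins with $w$, or if $W$ is a configuration and $F=o$. Otherwise $W$ is a configuration $C$, the fuel is handled by (1), and we need $(\pi C)^+=\pi(C^+)$.

If the state of $C$ exceeds $z$, so does that of $\pi C$, and neither configuration moves. If not, $C$ and $\pi C$ have the same state and the same zero counters, so they execute the same instruction. The new state is fixed by $\pi$. Corresponding counters of $C$ and $C^+$ are in $V$ and differ by at most one, and $\pi$ preserves these differences. This proves (4).

*Tags.* We arrange that, for every tag $T\in V$,
$$\sigma(\pi T)=\pi(\sigma(T))\qquad\text{and}\qquad d(\pi T)\iff d(T).\tag{5}$$
If a foot is a root, apply $\pi$ to its arguments. The first part of (5) follows from the definition of $\sigma$. The second part is trivial for $lit$, follows from (3) with $l=0$ for $plain$, and follows from the preservation of $\beta^*$ for $real_b$.

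Let $T$ be the $j$th of the other feet. Write $\sigma(T)=(W,F)$ and $l=|\pi F|$, and put
$$\pi T=\begin{cases}g^l\bigl(lit(w^l(\pi W),K+j)\bigr)&\text{if }d(T)\text{ is true},\\ g^l\bigl(plain(w^l(\pi W),K+j)\bigr)&\text{otherwise.}\end{cases}$$
In $l$ steps the $l$ outer wrappers become fuel, so $\sigma(\pi T)=(\pi W,\pi F)$. In the first case $d(\pi T)$ is true. In the second case, $(*)$ gives $\delta(W)>|F|\ge l$. Then (3) gives $\delta(\pi W)>l$, so $\delta(w^l(\pi W))>0$ and $d(\pi T)$ is false.

Thus (5) holds at every foot. It propagates along each block by (4), because $g$ does not affect $d$. Different blocks receive different roots, so $\pi$ is injective on tags.

Property (1) and the size bound hold by construction. Property (2) holds for the sort predicates, and for atoms with arguments of the wrong sort, because sorts are preserved. For $d$ it is part of (5). For $r$, injectivity and (5) show that $\sigma(T)=(W,F)$ iff $\sigma(\pi T)=(\pi W,\pi F)$. □

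**Lemma 5.9.** *For admissible $\beta$, the set $Th(J(e,\beta))$ and all oracle answers are computable uniformly from $e$ and $\beta$.*

**Proof.** Ground atoms can be evaluated directly. In particular, $\delta(w^n(C))=0$ is tested by running the machine for $n$ steps.

Suppose that a constraint is violated by a ground substitution $\theta$. Each variable occurs in a true body atom, so its value is sorted. Let $V$ consist of the sorted terms $t\theta$, where $t$ ranges over the subterms of the constraint. Take $\pi$ from Lemma 5.8 and put $X\theta'=\pi(X\theta)$.

If $t\theta$ is sorted, then $t\theta'=\pi(t\theta)$, by (1) and induction on $t$. If $t\theta$ is not sorted, neither is $t\theta'$, because the variables keep their sorts. An atom with such an argument is false under both substitutions. By (2), $\theta'$ also violates the constraint. Its size is computably bounded, so a finite search decides the constraint.

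Treat a true instance $A\theta\notin E$ in the same way, adding to $V$ the sorted subterms of the atoms in $E$. These terms are fixed by $\pi$, by (1). Injectivity then gives $A\theta'\notin E$. A finite search therefore decides whether an existential question has an answer, and the first answer can then be found. □

**Theorem 5.10.** *There is a finite language in which no learner identifies all definite knowledge bases from complete presentations and oracle questions. This holds even for the targets $P$ for which $Th(M(P))$ is decidable, and even if hypotheses may use negation and auxiliary symbols.*

**Proof.** For admissible $\beta$, the interpretation $J(e,\beta)$ is the model of a definite knowledge base. Its constraint theory is decidable by Lemma 5.9, because $\beta$ is computable. Present this theory in a fixed order. By Lemma 5.9, the assumption of Lemma 5.5 holds, and the proof of that lemma does not depend on the form of the hypotheses. □

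## 6. Discussion

Theorem 5.6 and Corollary 5.3(a) show that constraints are strictly more powerful than examples and questions together. Their power depends on the vocabulary. The targets of Theorem 5.10 become identifiable when the definitions of $plus$ and $times$ are added to them, although none of their rules calls these predicates.

The results concern computability, and no efficiency is claimed. A complete presentation is a strong assumption, and for an undecidable model it cannot be computable. The positive results also use the perfect model semantics. The knowledge bases returned by kbu need not be executable by a Prolog interpreter, and Theorem 5.7(a) shows that this is unavoidable.

The two algorithms give different guarantees. Algorithm 1 settles on one knowledge base in the user's language, but its intermediate hypotheses may violate constraints. Algorithm 2 always respects the constraints and can handle every stratified target, but it uses auxiliary symbols and converges only semantically. By Theorem 5.10, no learner converges syntactically on all those targets. We do not treat the identification of unstratified programs.

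## 7. Related work

The closest work is [10], which supplies the problem, and Shapiro's identification of $h$-easy models [22], which builds on Gold [14] and on Blum and Blum [4]. Corollary 5.3(b) corresponds to Shapiro's setting. Later work learns restricted programs from positive data [18], restricted Horn expressions from queries [3, 16], and restricted clause systems for graphs from examples and queries [23]. It aims at weaker data or at efficiency, and our results do not replace it. We know of no earlier identification theorem for a class of logic programs that defines all arithmetical relations.

Kelly and Glymour [15] study the discovery of theories from quantified data. Gasarch and Smith [13] showed that questions with addition and multiplication solve the halting problem, and hence allow all recursive functions to be learned. Corollary 5.3(c) uses their idea. The necessity half of Theorem 5.2 follows the pattern of the complexity characterizations of Blum and Blum [4] and Wiehagen [24].

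Impossibility results are known for weaker query languages, such as those of Gasarch and Hird [12]. There the questions mention the target set but not the predicates by which it is computed. In Theorem 5.10 all these predicates are visible, which is why Lemma 5.8 is needed. That lemma is similar in purpose to Clapham's embedding theorem [7], which obtains a finite presentation of a group without making its word problem harder.

Work on knowledge base updating [5, 11] and on database repair [9] mainly changes facts. Theorem 5.4 combines two classical ideas: the $\Delta^0_2$ model of the arithmetized completeness theorem [17], and identification by enumeration [14], here carried out inside the hypothesis. Theorem 5.7 shows that both of the resources it uses are necessary.

## 8. Conclusion

The identification theorem of [10] extends to stratified knowledge bases with functors exactly as far as their recursion can be bounded from the available information. This includes knowledge bases for all arithmetical relations, but not all definite knowledge bases. Under the perfect model semantics, belief updating from satisfiable constraints is solvable with negation and auxiliary symbols, and is in general unsolvable if either is forbidden.
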